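# Bidirectional Labeling with *ng*-Memory and Strong Dominance for Pickup-and-Delivery Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In column generation for the pickup-and-delivery problem with time windows, strong dominance lets a label eliminate labels with more open requests. Gschwind, Irnich, Rothenbächer, and Tilk proved that it can be used in both directions of a bidirectional labeling algorithm when routes are elementary. They left the extension to *ng*-route relaxations open. We give such an extension for positive travel times that satisfy the triangle inequality.

The direct extension is incorrect: on four requests, it can miss every route of negative reduced cost. Our main result is that the algorithm is exact for the relaxation in which a request is forgotten only after a complete pickup-and-delivery trip outside its neighborhood. This relaxation has a unique bound, at least as strong as the *ng*-bound, and is the largest set of *ng*-routes that is stable under dropping open requests. A second algorithm keeps ordinary *ng*-labels, restricts forward forgetting to deliveries, and merges labels with nested open sets. It always finds an *ng*-route at least as cheap as the best elementary route. Both results allow robust cuts and three-request subset-row cuts, including a limited-memory version. The paper contains no computational study.

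*Key words:* vehicle routing, pickup-and-delivery, *ng*-route relaxation, bidirectional labeling, column generation

## 1. Introduction

In the *pickup-and-delivery problem with time windows* (PDPTW), capacitated vehicles carry each request from its pickup point to its delivery point. Branch-cut-and-price algorithms for the PDPTW generate routes by labeling. Their *strong dominance* compares the sets of open requests by inclusion instead of equality (Dumas *et al.*, 1991; Ropke and Cordeau, 2009). Gschwind *et al.* (2018, Proposition 2) showed that bidirectional labeling (Righini and Salani, 2006) remains exact with strong dominance in both directions, provided that routes are elementary.

For other routing problems, elementarity is usually replaced by the *ng*-route relaxation of Baldacci *et al.* (2011), in which a path remembers only nearby customers. With pickups and deliveries, strong dominance may then discard non-elementary paths incorrectly (Cherkesly *et al.*, 2016). In one direction, the resulting bounds are valid but not unique, as in the selective pricing of Desaulniers *et al.* (2019). In two directions, even validity is in doubt, because a surviving forward label may have no backward partner. Gschwind *et al.* name this extension as an open problem. Later studies of *ng*-memory, such as Costa *et al.* (2020) and You (2026), concern routes without pairing constraints. To our knowledge, the problem has remained open.

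The main contribution of this paper is an exactness theorem for arbitrary *ng*-neighborhoods (Proposition 2). It applies to *trip routes*, which form a subset of the *ng*-routes and include all elementary routes. It retains strong dominance in both directions, the merge of equal open sets, and the half-way point test. We assume throughout that travel times are positive and satisfy the triangle inequality. Under this assumption, the theorem of Gschwind *et al.* is the special case of complete neighborhoods.

Trip routes need more information per label than ordinary *ng*-routes. We therefore also give an algorithm with a single memory set and a modified merge (Proposition 3). It is valid in the sense of selective pricing. Both proofs develop the idea of Gschwind *et al.* of deleting unmatched requests from an optimal route.

The remainder is organized as follows. Section 2 presents the relaxations, the two algorithms, and the treatment of cuts. Section 3 shows that the direct extension fails, characterizes the trip routes, and bounds the number of labels. Section 4 concludes.

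## 2. Branch-Cut-and-Price for the PDPTW with *ng*-Memory

Let $R=\{1,\dots,n\}$ be the set of requests. Request $k$ has a pickup vertex $k^+$, a delivery vertex $k^-$, and a demand $q_k>0$. The vertex set $V$ also contains the origin depot $0$ and the destination depot $\bar0$. Vertex $v$ has the time window $[a_v,b_v]$, and the vehicle capacity is $Q$. The network is complete. Travel times include service, satisfy the triangle inequality, and fulfill $t_{uv}>0$ for $u\ne v$ and $t_{uu}=0$.

A *route* is a walk from $0$ to $\bar0$, with no depot in between, that respects time windows and capacity. For each request $k$ that it serves, the visits to $k^+$ and $k^-$ must alternate, beginning with $k^+$ and ending with $k^-$. We assume that a route exists. There are finitely many, since travel times are positive.

### 2.1. Master Program

A *trip* of $k$ is a visit to $k^+$ together with the next visit to $k^-$. A *gap* of $k$ is the part of a route strictly between a visit to $k^-$ and the next visit to $k^+$. Each request $j$ has a neighborhood $N_j\subseteq R$ with $j\in N_j$. We say that $j$, its vertices, and its trips *release* $k$ if $k\notin N_j$. A route is

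- *elementary* if it has no gap;
- a *trip route* if, for each $k$, every gap of $k$ contains both visits of a trip that releases $k$;
- an *ng-route* if, for each $k$, every gap of $k$ contains a vertex that releases $k$.

The corresponding sets satisfy $\Omega^{el}\subseteq\Omega^{trip}\subseteq\Omega^{ng}$. They coincide if all $N_j=R$.

Let $c_r$ be the routing cost of route $r$, let $\alpha_{kr}$ be its number of trips of $k$, and let $K$ be the fleet size. The linear master program over a set $\Omega$ is

$$z(\Omega)=\min\Big\{\sum_{r\in\Omega}c_r\lambda_r:\ \sum_{r\in\Omega}\alpha_{kr}\lambda_r\ge1\ (k\in R),\ \sum_{r\in\Omega}\lambda_r\le K,\ \lambda\ge0\Big\}.$$

Hence $z(\Omega^{ng})\le z(\Omega^{trip})\le z(\Omega^{el})$.

### 2.2. Subproblem

With dual prices $\pi_k$ and $\mu$, the reduced cost of a route is

$$\bar c_r=\sum_{(u,v)\in r}d_{uv}-\sum_{k\in R}\alpha_{kr}\pi_k-\mu .$$

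Here $d_{uv}$ is the routing cost minus any dual prices on the arc $(u,v)$. We allow arbitrary real values, with $d_{uu}=0$. Following Ropke and Cordeau (2009), put

$$\theta^f_k=\max_{u,x\in V}\{d_{ux}-d_{uk^-}-d_{k^-x}\},\qquad \theta^b_k=\max_{u,x\in V}\{d_{ux}-d_{uk^+}-d_{k^+x}\}.\tag{1}$$

These numbers vanish if $d$ satisfies the triangle inequality.

*Forward Labeling.* A *forward path* $F$ starts at $0$ and obeys the constraints of a route, except that it may stop before $\bar0$ with some requests still open. It is *trip-feasible* if each of its gaps contains a releasing trip. Its label stores the last vertex $u$ and the following attributes:

- the cost $c(F)$, the earliest start of service $t(F)$ at $u$, and the set $O(F)$ of open requests;
- the memory $M(F)$, consisting of the requests $k$ whose last visit is a delivery that is not followed by a complete trip releasing $k$;
- for each $k\in M(F)$, the set $W_k(F)$ of open requests that release $k$ and were picked up after that delivery.

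Thus, delivering any member of $W_k$ removes $k$ from the memory. We identify labels with their paths and write concatenation as juxtaposition.

The initial label has cost $0$, time $a_0$, and empty sets. An extension to $v$ adds $d_{uv}$ to the cost and sets the time to $\max\{a_v,t(F)+t_{uv}\}$. It must respect $b_v$ and the capacity. The remaining updates are as follows.

- If $v=j^+$, we require $j\notin O\cup M$. We subtract $\pi_j+\theta^f_j$ from the cost, add $j$ to $O$, and add $j$ to $W_k$ for all $k\in M\setminus N_j$.
- If $v=j^-$, we require $j\in O$. We add $\theta_j^f$ to the cost, remove $j$ from $O$, and remove from $M$ all $k$ with $j\in W_k$. Then we add $j$ to $M$ with $W_j=\varnothing$.
- If $v=\bar0$, we require $O=\varnothing$.

These extensions produce exactly the trip-feasible paths. Note that $W_k\subseteq O$, and that $\bar c_r=c(r)-\mu$ for every route $r$.

**Rule 1.** *(Strong Dominance with Trip Memory) A label $A$ dominates a label $F$ at the same vertex if $c(A)\le c(F)$, $t(A)\le t(F)$, $O(A)\subseteq O(F)$, and*

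$$\text{every }k\in M(A)\setminus O(F)\text{ satisfies }k\in M(F)\text{ and }W_k(F)\subseteq W_k(A).\tag{2}$$

*Backward Labeling.* Reverse all arcs, negate time, and exchange pickups with deliveries and $0$ with $\bar0$. This maps trips to trips and gaps to gaps, so it preserves all three classes of routes. Backward labeling is forward labeling in the reversed instance, with $\theta^b$ in place of $\theta^f$.

For a backward path $B$, we write $c_b(B)$ for its cost and $t_b(B)$ for the latest start of service at its first vertex. The sets $O(B)$, $M(B)$, and $W_k(B)$ are defined by the reversal. Rule 1 and the lemmas below have mirror images for backward paths.

*Bidirectional Labeling.* Fix a half-way point $h$ with $a_0\le h<b_{\bar0}$. Forward labels are extended when $t\le h$, and backward labels when $t_b>h$. Dominated labels are discarded, and one of any two equivalent labels is kept. The order of processing is arbitrary. We use only two properties of the final state:

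- **(P1)** Every generated label is dominated by a stored label, possibly itself.
- **(P2)** Every stored forward label with $t\le h$ has been extended in all feasible ways, and no forward label with $t>h$ has been extended. The same holds backward for $t_b>h$ and $t_b\le h$, respectively.

**Proposition 1.** *Let $F$ be a trip-feasible forward path ending at $u\ne\bar0$, and let $B$ be a trip-feasible backward path starting at $v\ne0$. Then $FB$ is a trip route if and only if*

$$O(F)=O(B),\qquad t(F)+t_{uv}\le t_b(B),\qquad W_k(F)\cap W_k(B)\ne\varnothing\ \ \forall k\in M(F)\cap M(B).\tag{3}$$

*In this case, its reduced cost is*

$$c(F)+d_{uv}+c_b(B)-\mu+\sum_{k\in O(F)}(\pi_k+\theta_k^f+\theta_k^b).\tag{4}$$

*Proof.* The first two conditions say that $FB$ is a route. Gaps within $F$ or within $B$ contain releasing trips by assumption. Consider a gap of $k$ whose delivery lies in $F$ and whose pickup lies in $B$. It contains a releasing trip inside $F$ exactly if $k\notin M(F)$, and one inside $B$ exactly if $k\notin M(B)$. If $k$ is in both memories, it contains a releasing trip exactly if one crosses $(u,v)$, which means $W_k(F)\cap W_k(B)\neq\varnothing$. Every $k\in M(F)\cap M(B)$ has such a gap. This proves (3).

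A trip of $k$ that crosses $(u,v)$ contributes $-2\pi_k-\theta^f_k-\theta^b_k$ to $c(F)+c_b(B)$, and any other trip of $k$ contributes $-\pi_k$. This gives (4). □

The merge uses the half-way point test, as in Gschwind *et al.* (2018). A stored forward label $A=A_0v$ is a *candidate* if $t(A)>h$ or $v=\bar0$. It is paired with each stored backward label $B$ at $v$. The route $A_0B$ is accepted if the predecessor $A_0$ and $B$ satisfy (3).

A path need not be dominated by any label at its own last vertex. If that vertex is a delivery, an earlier dominating label may not carry the request. We therefore compare paths with different last vertices. Let $A$ end at $u'$ and $F$ at $u$. We say that $A$ *covers* $F$ if $O(A)\subseteq O(F)$ and

$$t(A)+t_{u'x}\le t(F)+t_{ux},\qquad c(A)+d_{u'x}\le c(F)+d_{ux}\qquad\forall x\in V.\tag{5}$$

Taking $x=u$ shows that $t(A)\le t(F)$. We say that $A$ *trip-covers* $F$ if, in addition, $A$ is trip-feasible and (2) holds.

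For labels at the same vertex, trip-covering is Rule 1. Both relations are transitive. To see this for (2), let $A$ trip-cover $F$, let $F$ trip-cover $G$, and take $k\in M(A)\setminus O(G)$. Then $k\notin O(F)$, so $k\in M(F)$. Hence $k\in M(G)$ and $W_k(G)\subseteq W_k(F)\subseteq W_k(A)$.

In the three lemmas, $A$ and $F$ do not contain $\bar0$.

**Lemma 1.** *Let $A$ cover $F$, and let $Fv$ be a forward path. Put $A^*=A$ if $v=j^-$ with $j\notin O(A)$, and $A^*=Av$ otherwise. Then $A^*$ is a forward path and covers $Fv$. If $A$ trip-covers $F$ and $Fv$ is trip-feasible, then $A^*$ trip-covers $Fv$.*

*Proof.* In both cases, $O(A^*)\subseteq O(Fv)$. If $A^*=A$, then (5) for $A$ and $Fv$ follows from $t_{ux}\le t_{uv}+t_{vx}$ and, by (1), $d_{ux}\le d_{uv}+\theta^f_j+d_{vx}$. If $A^*=Av$, the inclusion of open sets ensures pairing and capacity. Moreover, (5) with $x=v$ gives $t(Av)\le t(Fv)$ and $c(Av)\le c(Fv)$. This proves the first claim.

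For the second claim, the case $v=\bar0$ is immediate.

Let $v=j^+$. By (2), $M(A)\subseteq M(F)\cup O(F)$, and this set does not contain $j$. Hence $Av$ is trip-feasible. The memories do not change. For $k\in M(A)\cap M(F)$, the request $j$ is added to both $W_k(A)$ and $W_k(F)$ or to neither. So (2) persists.

Let $v=j^-$, and take $k\in M(A^*)\setminus O(Fv)$. If $k=j$, then $k\in M(Fv)$ and $W_k(Fv)=\varnothing$, as required. If $k\ne j$, then $k\in M(A)\setminus O(F)$, so $k\in M(F)$ and $W_k(F)\subseteq W_k(A)$. We claim that $j\notin W_k(A)$. If $A^*=Av$, this holds because $k$ stayed in the memory. If $A^*=A$, it holds because $W_k(A)\subseteq O(A)$. Thus $j\notin W_k(F)$, so $k$ stays in $M(Fv)$, and both sets $W_k$ are unchanged. □

**Lemma 2.** *Let $FB$ be a route and let $A$ cover $F$. Obtain $B'$ from $B$ by deleting the first delivery of each request in $O(F)\setminus O(A)$. Then $AB'$ is a route whose reduced cost is at most that of $FB$, and $t_b(B')\ge t_b(B)$. If $FB$ is a trip route and $A$ trip-covers $F$, then $AB'$ is a trip route.*

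*Proof.* Apply Lemma 1 to the vertices of $B$ in turn. The difference between the two open sets changes only when a delivery is skipped, and it then loses that request. Hence the skipped vertices are precisely the stated ones. At $\bar0$, condition (5) compares the costs of the two routes. Finally, by the triangle inequality, any feasible schedule of $B$ remains feasible after vertices are deleted. This gives $t_b(B')\ge t_b(B)$. □

**Lemma 3.** *Every trip-feasible forward path $F$ with $t(F)\le h$ is trip-covered by a stored label.*

*Proof.* We use induction on the length of $F$. The claim is clear for $F=(0)$. Let $F=Gv$, and let the stored label $A$ trip-cover $G$. By Lemma 1, $A$ or $Av$ trip-covers $F$. In the second case, $t(A)\le t(G)\le h$, so $Av$ was generated by (P2). Now use (P1) and transitivity. □

We can now prove the main result.

**Proposition 2.** *Let travel times be positive and satisfy the triangle inequality. For arbitrary neighborhoods, arc costs, dual prices, and $h\in[a_0,b_{\bar0})$, bidirectional labeling with Rule 1 in both directions and the merge described above finds a route of minimum reduced cost in $\Omega^{trip}$.*

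*Proof.* By Proposition 1, all accepted routes are trip routes and are evaluated correctly.

Call a pair $(F,B)$ of nonempty paths a *split* if $FB$ is an optimal trip route and $t(F)\le h<t_b(B)$. Splits exist. Take an optimal trip route, and let $F$ be its longest prefix that omits $\bar0$ and has $t(F)\le h$. Either $B=(\bar0)$ and $t_b(B)=b_{\bar0}>h$, or the earliest start at the first vertex of $B$ exceeds $h$, and then so does $t_b(B)$.

Choose a split with maximum $t_b(B)$ and, subject to this, minimum $|O(F)|$.

*Step 1: $F$ and $B$ may be assumed to be stored.* By Lemma 3, a stored label $A$ trip-covers $F$. Lemma 2 gives a split $(A,B')$ with $t_b(B')\ge t_b(B)$ and $O(A)\subseteq O(F)$. By our choice, equality holds in both relations. Thus $B'=B$, and we may replace $F$ by $A$.

By the mirrored lemmas, a stored label $C$ trip-covers $B$, and there is a split $(F',C)$ with $t_b(C)\ge t_b(B)$ and $O(C)\subseteq O(B)$. Again equality holds in both relations. Thus $F'=F$, and we may replace $B$ by $C$.

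*Step 2: the merge finds an optimal route.* Let $v$ be the first vertex of $B$. By (P2), the label $Fv$ was generated. By (P1), a stored label $A=A_0v$ dominates it, and $t(A_0)\le h$ by (P2). If $v=\bar0$, then $A$ is an optimal route and is accepted together with $B=(\bar0)$.

Otherwise, write $B=vB_0$. Apply Lemma 2 to the prefix $Fv$. It gives an optimal trip route $AB_0'$ with

$$t_b(B_0')\ge t_b(B_0)>t_b(B),$$

where the strict inequality uses positive travel times. If $t(A)\le h$, then $(A,B_0')$ would be a split contradicting our choice. Hence $t(A)>h$, and $A$ is a candidate.

The pair $(A_0,vB_0')$ is also a split. It satisfies $t_b(vB_0')\ge t_b(B)$, since $vB_0'$ is a subsequence of $B$. Moreover,

$$|O(A_0)|=|O(F)|-|O(Fv)\setminus O(A)|.$$

Our choice therefore forces $O(A)=O(Fv)$, so that $B_0'=B_0$. Thus $A_0B$ is an optimal trip route, and it is accepted when $A$ is paired with $B$. □

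Consequently, column generation over trip routes ends with the value $z(\Omega^{trip})$, whatever the half-way point and the order of processing.

If all $N_j=R$, then every $W_k$ is empty and $M$ is the set of completed requests. The strong dominance of Gschwind *et al.* then implies Rule 1, so their algorithm satisfies (P1) and (P2). Proposition 2 thus contains their theorem for positive travel times.

*Ordinary ng-Memory.* We now drop the sets $W_k$ and let $M$ be an ordinary *ng*-memory. In both directions, a request in $O\cup M$ cannot be opened. The updates are:

- Forward, $M$ is unchanged at pickups and becomes $(M\cap N_j)\cup\{j\}$ at $j^-$.
- Backward, the usual update applies: $M$ becomes $M\cap N_j$ at $j^-$ and $(M\cap N_j)\cup\{j\}$ at $j^+$.

**Rule 2.** *(Strong Dominance with Ordinary Memory) Use Rule 1 with condition (2) replaced by $M(A)\subseteq M(F)$.*

The *nested merge* considers stored labels $F$ and $B$ with $t(F)\le h<t_b(B)$, where $F$ ends at $u\neq\bar0$ and $B$ starts at $v\neq0$. It accepts the pair if

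$$O(B)\subseteq O(F),\qquad t(F)+t_{uv}\le t_b(B),\qquad M(F)\cap M(B)=\varnothing.\tag{6}$$

It then obtains $F'$ from $F$ by deleting the last pickup of each request in $O(F)\setminus O(B)$, and evaluates the reduced cost of $F'B$.

**Proposition 3.** *Under the assumptions of Proposition 2, consider bidirectional labeling with these memory updates, Rule 2 in both directions, and the nested merge. All routes that it produces are ng-routes. The best of them has reduced cost at most $\min\{\bar c_r:r\in\Omega^{el}\}$.*

*Proof.* Let $(F,B)$ be accepted. Then $O(F')=O(B)$, and deleting pickups preserves time windows and capacity. So $F'B$ is a route. A gap within $F'$ contains a releasing delivery, because deliveries are not deleted. A gap within $B$ contains a releasing vertex.

Now consider a gap of $k$ with its delivery in $F'$ and its pickup in $B$. If $k\notin M(F)$, a releasing delivery follows the last visit to $k^-$ in $F$. Otherwise $k\notin M(B)$, and a releasing vertex precedes the first visit to $k^+$ in $B$. Hence $F'B\in\Omega^{ng}$.

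For the second claim, let $S(F)$ be the set of requests completed within a path $F$. The induction of Lemma 3 shows that every elementary forward path $F$ that omits $\bar0$ and has $t(F)\le h$ is covered by a stored label $A$ with $M(A)\subseteq S(F)$. Indeed, this inclusion ensures that the memory never blocks the next pickup of an elementary path. It is preserved because the memory gains only the request just completed, and because Rule 2 passes to subsets. The mirrored statement holds for the same reasons.

Write an optimal elementary route as $FB$ with $t(F)\le h<t_b(B)$, and take such a label $A$. Lemma 2 gives a route $AB'$ of no greater reduced cost. The backward path $B'$ is elementary and satisfies $S(B')=S(B)$ and $t_b(B')>h$. It is therefore covered by a stored label $C$ with $M(C)\subseteq S(B)$.

We check (6) for $(A,C)$. First, $O(C)\subseteq O(B')=O(A)$. Second, the time condition holds for $(A,B')$, and the mirror image of (5) transfers it to $(A,C)$. Third, $M(A)\cap M(C)\subseteq S(F)\cap S(B)=\varnothing$. Since also $t(A)\le h<t_b(C)$, the pair is accepted. By the mirror image of Lemma 2, the resulting route has reduced cost at most that of $AB'$. □

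Column generation with this algorithm uses only *ng*-routes, and its final dual solution is feasible for all elementary routes. Its value therefore lies between $z(\Omega^{ng})$ and $z(\Omega^{el})$. We do not claim that this value is unique.

### 2.3. Cutting Planes

*Robust Cuts.* Inequalities on arc flows change only the matrix $d$. Propositions 2 and 3 already allow this.

*Subset-Row Cuts.* For a set $U$ of three requests, the cut of Jepsen *et al.* (2008) has coefficients $\lfloor\sum_{k\in U}\alpha_{kr}/2\rfloor$ and right-hand side $1$. Pecin *et al.* (2017) make such cuts cheaper to price by limiting their memory. We adapt their idea to trips.

Fix a memory set $Y$ with $U\subseteq Y\subseteq R$. A *break* is a trip of a request outside $Y$ during which no request of $U$ is ever on board. The breaks divide the trips of requests in $U$ into consecutive groups. A group of $g$ trips contributes $\lfloor g/2\rfloor$ to the coefficient of the route. This coefficient is at most the original one, so the cut is valid. It is invariant under reversal, and $Y=R$ gives the original cut.

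Let $-\rho\le0$ be the dual price of the cut. A forward label receives a bit $p$ and a set $Z\subseteq O$, initially $0$ and $\varnothing$. They are updated as follows.

- At a pickup of a request in $U$, add $\rho p$ to the cost, flip $p$, and empty $Z$.
- At a pickup $j^+$ with $j\notin Y$, add $j$ to $Z$ if $p=1$ and $O\cap U=\varnothing$.
- At a delivery $j^-$ with $j\in Z$, set $p=0$ and empty $Z$.

Thus $p$ is the parity of the current group, and $Z$ holds the open requests whose delivery would end a group of odd size. Backward labels are the mirror image.

Put $\varepsilon(A,F)=0$ if $p(A)=0$, or if $p(A)=p(F)=1$ and $Z(F)\subseteq Z(A)$. Otherwise put $\varepsilon(A,F)=1$. For each cut, add $\rho\,\varepsilon(A,F)$ to $c(A)$ in Rules 1 and 2 and in (5). In (4), add

$$\rho\Big\lfloor\frac{p(F)+p(B)-|O(F)\cap U|}{2}\Big\rfloor\tag{7}$$

for each cut with $Z(F)\cap Z(B)=\varnothing$.

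**Proposition 4.** *With these changes, Propositions 1–3 hold for any collection of such cuts.*

*Proof.* Suppose first that no break crosses the connecting arc. Let the group at this arc have $g_f$ trips beginning in $F$ and $g_b$ trips ending in $B$. Its size is $g_f+g_b-|O(F)\cap U|$, and the labels have paid $\rho(\lfloor g_f/2\rfloor+\lfloor g_b/2\rfloor)$ for it. The difference is (7).

If a break crosses the arc, then $O(F)\cap U=\varnothing$ and no correction is needed. If $p(F)=p(B)=1$, that break lies in $Z(F)\cap Z(B)$. Otherwise (7) is zero. Conversely, every member of $Z(F)\cap Z(B)$ gives a crossing break. This proves Proposition 1.

Covering remains transitive, since $\varepsilon(A,G)\le\varepsilon(A,F)+\varepsilon(F,G)$. It remains to check the cost inequality in Lemma 1.

A pickup of a request in $U$ is never skipped. After it, $\varepsilon(Av,Fv)=(1-p(A))\,p(F)$. In each of the four cases for the two bits,

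$$p(A)+\varepsilon(Av,Fv)\le p(F)+\varepsilon(A,F),$$

which is the required inequality.

At other vertices nothing is paid, so it suffices to show that $\varepsilon=0$ persists. This is clear if $p(A)=0$. Let $p(A)=p(F)=1$ and $Z(F)\subseteq Z(A)$. A request added to $Z(F)$ is also added to $Z(A)$, because $O(A)\subseteq O(F)$. The delivery of a request in $Z(A)\subseteq O(A)$ is not skipped and sets $p(A^*)=0$. Other deliveries change neither the bits nor the sets $Z$.

Hence Lemma 1 holds, and the remaining proofs apply unchanged. □

### 2.4. Branching and Arc Elimination

Branching on the number of vehicles or on the outflow of a vertex set (Ropke and Cordeau, 2009) changes only $\mu$ and $d$.

Gschwind *et al.* also mention anomalies caused by arc elimination in non-elementary pricing. Proposition 2 remains true after deleting any arcs that lie on no elementary route. To see this, take an arc of a trip route and keep only the trips that contain its endpoints. The result is an elementary route through that arc, because a trip route has no empty gap. So no trip route is lost. Moreover, Lemma 3 is needed only for prefixes and suffixes of trip routes. By Lemma 2, each extension in its proof then lies on a trip route. The quantities in (1) and (5) continue to refer to all pairs of vertices.

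## 3. Comparison of the Labeling Strategies

*The Direct Extension.* The obvious algorithm uses ordinary memory, Rule 2, and the half-way point test, and merges only labels with equal open sets.

**Proposition 5.** *There is a pricing problem with four requests, with travel times and costs satisfying the triangle inequality, on which the direct extension produces only routes of positive reduced cost, although an elementary route has negative reduced cost. This holds whether forward labels forget at all vertices or only at deliveries.*

*Proof.* Let all travel times between distinct vertices and all demands be $1$. Let $Q=4$, $N_j=\{j\}$, and $h=3$. Both depots have the window $[0,10]$. The other windows are:

| Vertex | $1^+$ | $2^+$ | $3^+$ | $3^-$ | $1^-$ | $2^-$ | $4^+$ | $4^-$ |
|---|---|---|---|---|---|---|---|---|
| Window | $[1,1]$ | $[2,2]$ | $[3,3]$ | $[4,4]$ | $[6,6]$ | $[7,7]$ | $[5,8]$ | $[6,9]$ |

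Put $d_{uv}=2$ if exactly one of $u,v$ lies in $\{1^+,2^+\}$, and $d_{uv}=0$ otherwise. Then $\theta^f=\theta^b=0$. Let $\pi=(3,3,4,4)$ and $\mu=-9$. The elementary route

$$(0,1^+,2^+,3^+,3^-,1^-,2^-,4^+,4^-,\bar0)$$

has reduced cost $4-14+9=-1$.

Only request $4$ can be repeated, and it can be served at most twice. A repetition needs $1^-$ or $2^-$ in the gap. It is impossible if both are visited, since six visits do not fit between times $5$ and $9$. Thus an *ng*-route without request $3$ has reduced cost at least $5$, $2$, or $3$ if it serves none, one, or both of requests $1$ and $2$, respectively.

A route with request $3$ can be merged only at $3^-$. The forward paths ending there have open sets $\varnothing$, $\{1\}$, $\{2\}$, $\{1,2\}$ and costs $-4$, $-3$, $-3$, $-6$. Their times and memories agree, so the first dominates the second and third.

Next, consider the backward path

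$$D=(3^-,4^+,4^-,2^-,4^+,4^-,\bar0).$$

It has open set $\{2,3\}$, cost $-15$, time $4$, and empty memory. Each suffix of $D$ is the unique cheapest among the admissible backward paths with the same first vertex and an open set contained in its own. Hence $D$ is generated and stored. A backward label at $3^-$ with open set $\{1,2,3\}$ has cost at least $-14$, so $D$ dominates it.

The only remaining merges at $3^-$ serve neither request $1$ nor request $2$. Their reduced cost is at least $9-4-4=1$. □

On this instance, the nested merge joins $(0,1^+,2^+,3^+)$ with $D$, deletes $1^+$, and obtains reduced cost $-2$.

*The Choice of Relaxation.* The exchange in Lemma 2 removes open requests from the opposite half of a route. This suggests the following property. Call a set $\Omega$ of routes *stable* if, for every $FB\in\Omega$ and every $X\subseteq O(F)$,

- $F$ without the last pickups of the requests in $X$ is a prefix of a route in $\Omega$, and
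- $B$ without the first deliveries of the requests in $X$ is a suffix of a route in $\Omega$.

**Proposition 6.** *The set $\Omega^{trip}$ is stable and contains every stable subset of $\Omega^{ng}$.*

*Proof.* Let $FB\in\Omega^{trip}$, and delete the pickups of $X$. Complete the prefix by delivering its remaining open requests in the order of $B$ and then going to $\bar0$. This is a route. Each of its gaps comes from a gap of $F$, whose releasing trip was completed in $F$ and has been kept. The statement for suffixes is symmetric.

Now let $\Omega\subseteq\Omega^{ng}$ be stable, and consider a gap of $k$ in a route of $\Omega$. Cut the route just after the pickup $k^+$ that ends the gap, and drop all open requests except $k$. Stability gives a route of $\Omega$ in which the gap retains only visits of trips ending inside it. Cut this route just before the delivery $k^-$ that starts the gap, and again drop all open requests except $k$. We obtain a route of $\Omega$ in which the gap consists of complete trips from the original gap. It is an *ng*-route, so one of these trips releases $k$. □

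*Number of Labels.* Let $\kappa$ be the largest number of requests that fit into a vehicle together, and let $\Delta=\max_j|N_j|$.

**Proposition 7.** *Suppose that travel times and time windows are integral, all windows lie in $[0,T]$, and there are no subset-row cuts. For fixed $\kappa$ and $\Delta$, the algorithm of Proposition 2 stores $O(n^{2\kappa}T)$ labels, and that of Proposition 3 stores $O(n^{\kappa+2}T)$ labels.*

*Proof.* At most $T+1$ stored labels share the same vertex and sets, so it suffices to count these combinations. By symmetry, consider forward trip labels.

If no trip is complete, then $M=\varnothing$. Otherwise, let $J$ be the completed trip with the latest pickup, and let $j$ be its request. Let $X$ be the set of requests on board just after that pickup. The last trip of any $k\in M$ began no later than $J$. If it ended after the pickup of $J$, then $k\in X$. Otherwise $J$ follows it completely, and $k\in N_j$. Hence $M\subseteq X\cup N_j$.

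There are at most $(n+1)^\kappa$ choices for $(j,X)$, and at most $(n+1)^\kappa$ for the list of open requests in pickup order. Given these, $M$ and all $W_k$ are determined by one of $\kappa+2$ values for each $k\in X\cup N_j$. This value records either that $k\notin M$ or how many open pickups follow the last delivery of $k$. The last vertex is a depot, the last open pickup, or the delivery of a member of $M$. The number of combinations is therefore at most

$$(\Delta+\kappa+3)(\kappa+2)^{\Delta+\kappa}(n+1)^{2\kappa}.$$

An ordinary memory is a subset of a single neighborhood, which gives $O(n)$ possibilities. Together with $O(n)$ vertices and $O(n^\kappa)$ open sets, this yields the second bound. □

Elementary labeling has no such bound, even for $\kappa=1$. Take unit travel times, zero costs, $\pi_k=1$, windows $[0,2n+1]$, and $h=n$. Labels with different sets of completed requests never dominate one another, since a proper subset has a higher cost. Hence at least $\binom{n}{\lfloor n/2\rfloor}$ labels are stored.

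## 4. Conclusions

For positive travel times satisfying the triangle inequality, *ng*-memory can be combined with strong dominance in both directions, but the direct combination is incorrect. Forgetting only after complete trips gives an exact algorithm and a unique bound at least as strong as the *ng*-bound. With ordinary labels, forward forgetting at deliveries and a nested merge give a valid bound between the *ng*-bound and the elementary bound. Neither algorithm is claimed to optimize over all *ng*-routes.

The first algorithm carries more information per label, while the second must examine more pairs in the merge. Their running times on benchmark instances remain to be measured. Extensions to ride-time and loading constraints also remain open.
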